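# Fresh Updates in Lines of Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often new information reaches the end of an $n$-hop line of periodically working nodes, each of which keeps only its latest update. The clock offsets are independent and uniform. The distribution of the Age-of-Information then ignores the order of the clocks, but the mean time $L$ between fresh updates does not. In a basic model without transmission failures, $L$ is at most the total ascent of the sequence of periods. It equals this ascent up to a factor $\prod(1+\rho_i^2)$, where the $\rho_i$ are the relative mismatches of neighboring periods. If two periods alternate, we determine $L$ up to an absolute factor. For badly approximable period ratios we find its exact asymptotics, which are of order $\sqrt{n/\ln n}$. An extended model adds independent failures with a fixed probability. For i.i.d. clock rates with a density and tolerance $\varepsilon$, we show that $L$ is asymptotically $\sqrt\pi$ times the standard deviation of the age, provided $n\varepsilon^2\to\infty$.

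## I. Introduction & Related Research

The Age-of-Information (AoI) tells a receiver how old its data is. It does not tell how often that data changes. Consider a source followed by 200 nodes, each of which periodically copies the buffer of its predecessor. Let the periods be $1,\ 1.01,\ 1,\ 1.01,\dots,1$, with independent uniform offsets. No transmission fails, and no node is more than one percent slower than the source. Nevertheless, on average about half of the updates are overwritten on the way. If the same nodes are sorted by period, only one percent are lost. Both lines have exactly the same AoI distribution.

Schöffauer and Wunder [1] determine the AoI distribution for three clocks: a source, a network and a reader. We ask a question that this distribution leaves open: *how many of the reader's cycles work on new data?* We treat any number of unsynchronized clocks. This includes the basic model of [1] with pairwise coprime periods.

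Our **contribution** consists of three laws for the mean time $L$ between fresh updates.

1. Without failures, $L$ is at most the total ascent of the periods, and this bound is asymptotically exact when the sum of the squared mismatches tends to zero. If in addition the periods lie in $[1,2]$ and the ascent stays bounded, the reader's cycles become *independently* fresh or stale. A line of perfect links then imitates an erasure channel.
2. If agents of period $A$ are joined by $m$ failure-free networks of period $N\le A$, then $L$ is governed by a Diophantine sum. For badly approximable $A/N$ we obtain $L\sim\sqrt{\pi ANm/\ln m}$.
3. For i.i.d. rates with a density and tolerance $\varepsilon$, the failure-free $L$ has order $\min(1+n\varepsilon,\sqrt n)$. We find the constant on either side of the transition at $n\approx\varepsilon^{-2}$. Beyond the transition we also allow failures.

Regarding **related research**, the mean AoI of a line is additive, and hence independent of the order of the hops, for preemptive exponential servers [2] and for non-arithmetic renewal links [3]. In real-time systems, lines of clocks appear as cause-effect chains, whose latency and optimal offsets are studied in [4], [5]. Closest to our question is [6], which computes the throughput of a given chain, among other metrics. Protocols that prevent overwriting between unsynchronized clocks are developed in [7]. We know of no earlier version of the three laws above.

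The constant $\sqrt\pi$ is familiar from coalescing random walks [8]. Norris and Turner [9] obtain coalescing Brownian motions from randomly rotated copies of one localized circle map. Our maps have different periods and are not localized, and the first two laws show that the usual diffusive rate can fail. Several of our tools are classical:

- comparison with fractional linear branching processes [10];
- the "new better than used" inequality of reliability theory [11];
- convergence of birth-and-death chains through their speed measures [12];
- Lindeberg's replacement method.

We use the following **notation**:

- $\{x\}$ is the fractional part, $\|x\|$ the distance to the nearest integer, and $\beta(x)=\{x\}(1-\{x\})$.
- $R(x)$ is the random rounding of $x$. It equals $\lfloor x\rfloor+1$ with probability $\{x\}$ and $\lfloor x\rfloor$ otherwise. Its mean is $x$ and its variance is $\beta(x)$.
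- $x^+=\max(x,0)$, $\bar p=1-p$, $0^0=1$ and $1/0=\infty$.

## II. Basic System Model

There are nodes $0,\dots,n$. Node $i$ ticks at the times $\Delta_i+jT_i$, $j\in\mathbb Z$. The **basic model** is as follows:

- At each tick, node $0$ generates an update, and node $i\ge1$ overwrites its buffer with that of node $i-1$.
- Copying takes no time and never fails.
- The offsets $\Delta_i$ are independent and uniform on $[0,T_i)$.

Let $f_i(t)$ be the last tick of node $i$ not after $t$. The time stamp held by node $i$, and the AoI at the reader $n$, are
$$\tau_i(t)=\tau_{i-1}(f_i(t)),\qquad \tau_{-1}(t)=t,\qquad \alpha(t)=t-\tau_n(t).$$
The AoI is a sum of independent waiting times, uniform on $[0,T_i)$. Its distribution therefore does not depend on the order of the periods.

A tick of node $i$ is *fresh* if $\tau_i$ jumps there, and *stale* otherwise. We define $1/L$ as the expected number of fresh ticks of node $n$ per unit time. Thus the fraction $T_0/L$ of all updates is delivered, and the fraction $T_n/L$ of the reader's cycles is fresh.

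For $g\ge 0$ let
$$u_i(g)=\mathbb P\big[\tau_i(t+g)>\tau_i(t)\big],$$
which does not depend on $t$. Then $u_n(g)=g/L$ for $g\le T_n$. Since $f_i$ is independent of $\tau_{i-1}$,
$$u_i(g)=\mathbb E\,u_{i-1}\big(f_i(g)-f_i(0)\big),\qquad u_{-1}(g)=\mathbf 1_{g>0}.\tag{1}$$

In two cases the average over offsets equals the time average of a single deterministic line.

- **Pairwise coprime integer periods and integer offsets.** By the Chinese remainder theorem, a uniform time slot gives independent uniform integer phases. For integer $g$ these lead to the same recursion (1).
- **Rates $1/T_i$ that are linearly independent over $\mathbb Q$, and arbitrary offsets.** This follows from Weyl's equidistribution theorem.

In all other cases, $1/L$ is an average over offsets.

## III. Extended System Model

As in [1], the **extended model** adds delays and failures:

- Hop $i$ has a constant delay $d_i\ge0$.
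- Every tick of every node succeeds independently with probability $p\in(0,1]$. A failed tick leaves the buffer unchanged.

We mark the quantities of this model with a dot. Now $\dot f_i(t)$ is the last successful tick, and $\dot\tau_i(t)=\dot\tau_{i-1}(\dot f_i(t)-d_i)$. By stationarity the delays do not affect $\dot u_i$, so (1) still holds. Each waiting time is prolonged by a geometric number of periods, and hence
$$\operatorname{Var}\dot\alpha=\Big(\frac1{12}+\frac{\bar p}{p^2}\Big)\sum_{i=0}^nT_i^2.\tag{2}$$

## IV. Results for the Basic Model

We begin with the structure behind all later results. Let $P_i$ be the orthogonal projection of $L^2[0,\infty)$ that averages over each interval $[jT_i,(j+1)T_i)$, and let $e_i=T_i^{-1}\mathbf 1_{[0,T_i)}$.

> **Theorem 1.** In the basic model, $u_i$ is concave and is the linear interpolation of $u_{i-1}$ at the multiples of $T_i$. Moreover,
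> $$1/L=\langle e_n,\,P_n\cdots P_0\,e_0\rangle,\tag{3}$$
> $$u_n(g)\le g/L\le-\ln\big(1-u_n(g)\big)\quad\text{for all }g\ge0.\tag{4}$$
> Reversing the line does not change $L$. If the nodes are split into two consecutive lines with values $L'$ and $L''$, then
> $$\max(L',L'')\le L\le L'+L''.\tag{5}$$

For the three clocks of [1], formula (3) can be evaluated directly.

> **Corollary 1.** Let $(T_0,T_1,T_2)=(B,N,A)$. If $\lfloor A/N\rfloor\neq\lfloor B/N\rfloor$, then $L=\max(A,B)$. If both equal $k$, then
> $$L=\frac{AB}{N\,\big(k+\{A/N\}\{B/N\}\big)}.$$

For example, $(B,N,A)=(4,3,5)$ gives $L=60/11$. The reader is the slowest of the three clocks, yet one of its twelve cycles per hyperperiod is stale.

For longer lines, define the *total ascent* and the *mismatches* by
$$V=T_0+\sum_{i=1}^n(T_i-T_{i-1})^+,\qquad \rho_i=\frac{|T_i-T_{i-1}|}{\min(T_i,T_{i-1})},$$
and put $\Pi=\prod_{i=1}^n(1+\rho_i^2)$.

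> **Theorem 2.** In the basic model, for all $n$ and all positive periods,
> $$\max\Big(\frac V\Pi,\ \max_iT_i\Big)\ \le\ L\ \le\ \min\Big(V,\ \sqrt{\textstyle\sum_iT_i^2}\Big).\tag{6}$$

If the periods first increase and then decrease, then $L=\max_iT_i$, so every such order is optimal. The mismatches enter $V$ to first order but $\Pi$ only to second order. For nearly equal clocks, (6) therefore remains accurate even when most updates are lost.

In this regime we can also describe the pattern of stale cycles.

> **Corollary 2.** Let all periods lie in $[1,2]$, and put $q=T_n/V$ and $Q=\sum_i\rho_i^2$. For every $F\subseteq\{1,\dots,k\}$,
> $$\Big|\,\mathbb P[\text{all ticks }j\in F\text{ of node }n\text{ are stale}]-(1-q)^{|F|}\Big|\le(4k^2+8kV)\,Q.$$
> Hence, along any sequence of such lines with $Q\to0$ and $q\to q_*>0$, the freshness indicators converge in distribution to i.i.d. Bernoulli variables with parameter $q_*$.

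Next we repeat the pattern agent, network, agent of [1]. Let $n=2m$ with $m\ge1$, and let $T_i=A$ for even $i$ and $T_i=N$ for odd $i$. Assume $\theta=A/N\ge1$, and put
$$H(K)=\theta\sum_{k=1}^K\frac{k}{\beta(k\theta)},\qquad K_m=\min\{K\ge1:\ H(K)\ge m\}.$$

> **Theorem 3.** In the basic model, the alternating line satisfies
> $$K_m/18\ \le\ L/A\ \le\ 18K_m\tag{7}$$
> for all $\theta\ge1$ and $m\ge1$. For fixed $A,N$ and $m\to\infty$:
>
> (a) If $\theta$ is rational, $L$ tends to the least common multiple of $A$ and $N$.
>
> (b) If $\theta$ is irrational, then $L\to\infty$ and $L=o(\sqrt m)$.
>
> (c) If $\theta$ is badly approximable, i.e. $\inf_{k\ge1}k\|k\theta\|>0$, then
> $$L\sim\sqrt{\pi AN\,m/\ln m}.$$

Part (c) covers every quadratic irrational. The logarithm comes from time intervals whose length is almost a multiple of both periods. Such an interval passes through many hops nearly unchanged.

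## V. Results for the Extended Model

Now let the clocks have nominal rate $1$ and tolerance $\varepsilon$:
$$1/T_i=1+\varepsilon\xi_i,\qquad 0<\varepsilon\le\tfrac12.\tag{8}$$
Here the $\xi_i$ are i.i.d. with a fixed density on $[-1,1]$, and $\varepsilon$ may depend on $n$. Both $\dot L$ and $\operatorname{Var}\dot\alpha$ are computed for the realized periods, so they are random variables.

> **Theorem 4.** In the extended model with arbitrary periods, (4) holds for $\dot u_n$ and $\dot L$, and $\dot L\ge L$. If the periods follow (8), $p\in(0,1]$ is fixed and $n\varepsilon^2\to\infty$, then
> $$\frac{\dot L}{\sqrt{\pi\operatorname{Var}\dot\alpha}}\to1\quad\text{in probability.}\tag{9}$$

In this regime the AoI distribution does determine the update rate to leading order, through its variance. The random order of the periods is essential. For $p=1$, sorting the same clocks preserves the variance and gives $L\le2$.

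## VI. Approximation Error

The simplest approximation of $L$ is $V$. By Theorem 2 its relative error obeys
$$0\le\frac{V-L}{L}\le\Pi-1.$$
In the example of the introduction, $V=2$ and $\Pi=1.0001^{200}$, so $1.96\le L\le2$. For random periods we can locate the length at which the approximation breaks down.

> **Corollary 3.** Consider the basic model with periods (8), let $\gamma=\mathbb E(\xi_0-\xi_1)^+$, and let $n\to\infty$. There are $c,C>0$, depending only on the density, such that with probability tending to one
> $$c\min(1+n\varepsilon,\sqrt n)\le L\le C\min(1+n\varepsilon,\sqrt n).$$
> If $n\varepsilon^2\to0$, then $L\sim V\sim1+\gamma n\varepsilon$ in probability. If $n\varepsilon^2\to\infty$, then $L\sim\sqrt{\pi n\,\mathbb E[T_0^2]/12}$ and $V/L\to\infty$ in probability.

## VII. Conclusion

Lines of unsynchronized clocks with the same AoI distribution can deliver fresh updates at very different rates. The rate is governed by the total ascent when the squared mismatches have a small sum, by Diophantine approximation when two periods alternate, and by the variance of the AoI on sufficiently long random lines.

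Two limitations remain. When $n\varepsilon^2$ tends to a positive constant, we determine only the order of $L$. Also, the bounds need not hold for particular offsets of resonant clocks. With periods $(3,2,3)$ and zero offsets, a fresh update arrives every $6$ slots, although $V=4$.

## VIII. Appendix

Call a function $S$ on $\mathbb N_0$ or $[0,\infty)$ *admissible* if it is nonincreasing, takes values in $[0,1]$, and satisfies $S(x+y)\le S(x)S(y)$. For Bernoulli($p$) trials indexed by $\mathbb Z$, let $\varphi(j)$ be the last success not after $j$, and put $l_j=j-\varphi(j)$.

**Lemma 1.** *If $S$ is admissible on $\mathbb N_0$, then so are*

*(a) $x\mapsto\mathbb E\,S(R(x))$ on $[0,\infty)$, and*

*(b) $k\mapsto\mathbb E\,S(\varphi(k)-\varphi(0))$ on $\mathbb N_0$.*

*Proof.* Monotonicity is clear in both cases. We use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of the same variable have nonpositive covariance.

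(a) Let $\omega$ be uniform on $[0,1)$. The lattice $\mathbb Z-\omega$ has $G_1=\lceil x-\omega\rceil$ points in $(-x,0]$ and $G_2=\lfloor y+\omega\rfloor$ points in $(0,y]$. The variables $G_1$, $G_2$ and $G_1+G_2$ have the laws of $R(x)$, $R(y)$ and $R(x+y)$. Since $G_1$ and $G_2$ are monotone in $\omega$ in opposite directions,
$$\mathbb E\,S(G_1+G_2)\le\mathbb E[S(G_1)S(G_2)]\le\mathbb E\,S(G_1)\;\mathbb E\,S(G_2).\tag{10}$$

(b) Put $G_1=\varphi(0)-\varphi(-k)$ and $G_2=\varphi(k')-\varphi(0)$. Three objects are independent: $l_0$, the trials before $\varphi(0)$ read backwards from there, and the trials after $0$.

The variable $G_1$ is the distance from $\varphi(0)$ to the first success at least $(k-l_0)^+$ steps back. It depends on the first two objects and is nonincreasing in $l_0$. The variable $G_2$ is $0$ if trials $1,\dots,k'$ all fail, and $l_0+\varphi(k')$ otherwise. It depends on the first and third objects and is nondecreasing in $l_0$. Conditioning on $l_0$ gives (10). Since $\varphi$ has stationary increments, the claim follows. ∎

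**Lemma 2.** *Let $q\in(0,1]$, $z=1-q$, $r>0$ and $\rho=\max(r,1/r)-1$. Put*
$$\phi(x)=\mathbb E\,z^{R(x)},\qquad \tilde z=\begin{cases}z/(1+q\rho),&r\ge1,\\ 1-qr,&r<1.\end{cases}$$
*Then $0\le\tilde z^k-\phi(kr)\le\rho^2(1-\tilde z^k)$ for all $k\in\mathbb N_0$.*

*Proof.* The case $k=0$ is trivial. The function $\phi(x)=z^{\lfloor x\rfloor}(1-q\{x\})$ is convex, and $1-qx\le\phi(x)\le e^{-qx}$.

Let $r=1+\rho$. Then $\phi(kr)=z^k\phi(k\rho)\le z^ke^{-kq\rho}\le\tilde z^k$. In the other direction,
$$\tilde z^k-\phi(kr)\le z^k\big[(1+q\rho)^{-k}-1+kq\rho\big]\le z^k\tbinom{k+1}2q^2\rho^2.$$
The power series of $(1-q)^{-k}$ gives $z^k\binom{k+1}2q^2\le1-z^k$, which also holds for $z=0$. Finally, $1-z^k\le1-\tilde z^k$.

Let $r=1-\delta<1$. Then $\tilde z=z+q\delta=\phi(r)$, so $\phi(kr)\le\tilde z^k$ by Lemma 1(a). Convexity gives $\phi(k-k\delta)\ge z^k+k\delta qz^{k-1}$. Therefore
$$\tilde z^k-\phi(kr)\le\sum_{j=2}^k\tbinom kjq^jz^{k-j}\delta^j,\qquad 1-\tilde z^k=\sum_{j=1}^k\tbinom kjq^jz^{k-j}(1-\delta^j).$$
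For $j\ge2$ we have $\delta^j/(1-\delta^j)\le\delta^2/(1-\delta)^2=\rho^2$. Comparing the sums term by term finishes the proof. ∎

**Lemma 3.** *Let $T$ be distributed as in (8). Fix $y>0$, and let $\varepsilon\in(0,\frac12]$ and $g\ge y/\varepsilon$ vary. Then $\mathbb E[T^2\beta(g/T)]$ has a positive infimum. Its maximal distance from $\mathbb E[T^2]/6$ tends to $0$ as $y\to\infty$.*

*Proof.* We use the Fourier series
$$\beta(x)=\pi^{-2}\sum_{j\ge1}j^{-2}(1-\cos2\pi jx).$$
Since $T\ge2/3$, the term $j=1$ gives the lower bound $\frac4{9\pi^2}\big(1-|\mathbb E\,e^{2\pi\mathrm ig\varepsilon\xi}|\big)$. As $\xi$ has a density, this is bounded away from $0$ for $g\varepsilon\ge y$.

The products of that density with $(1+\varepsilon\xi)^{-2}$, $0\le\varepsilon\le\frac12$, form a compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on this set. Hence $\mathbb E[T^2\cos(2\pi jg/T)]\to0$ as $y\to\infty$, uniformly in $j$, $g$ and $\varepsilon$. ∎

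### Proof to Theorem 1

The increment $f_i(g)-f_i(0)$ has the law of $T_iR(g/T_i)$, so (1) is linear interpolation. Interpolating a concave function gives a concave function below it. Thus every $u_i$ is concave and $u_i\le u_{i-1}$.

Taking derivatives yields $u_0'=e_0$ and $u_i'=P_iu_{i-1}'$. Since $1/L=u_n(T_n)/T_n=\langle e_n,u_n'\rangle$, we obtain (3). The $P_i$ are self-adjoint, so (3) is invariant under reversal.

The left side of (4) is Markov's inequality. For the right side, $1-u_{-1}$ is admissible, so $S=1-u_n$ is admissible by Lemma 1(a). For large $j$ this gives
$$S(g)\le S(g/j)^j=\Big(1-\frac g{jL}\Big)^j\le e^{-g/L}.$$

Because $u_i\le u_{i-1}$, removing the last node cannot increase $L$. By reversal the same holds for the first node. This proves the left side of (5).

For the right side, split the product in (3) to get $1/L=\langle h_1,h_2\rangle$. Here $h_1$ is the derivative of $u$ for the first part, and $h_2$ is that for the reversed second part. Both are nonnegative and nonincreasing. By (4),
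$$\int_0^gh_1\ge\int_0^g\frac{e^{-x/L'}}{L'}\,dx\quad\text{for all }g.$$
A nonnegative nonincreasing function is a superposition of indicators of initial intervals. Replacing $h_1$ by the exponential density therefore cannot increase the inner product. We then replace $h_2$ in the same way and obtain $1/L\ge1/(L'+L'')$. ∎

Since $\operatorname{erf}(x/2)\sim x/\sqrt\pi$ as $x\to0$, inequality (4) has the following consequence for any sequence of lines and scales $s_n$.

> (★) If for every $x>0$ there are $g_n\sim xs_n$ with $u_n(g_n)\to\operatorname{erf}(x/2)$, then $L\sim\sqrt\pi\,s_n$.

The same holds for convergence in probability.

### Proof to Corollary 1

By (3), $AB/L=\langle\mathbf 1_{[0,A)},P_1\mathbf 1_{[0,B)}\rangle$. If $A$ and $B$ lie in different intervals $[jN,(j+1)N)$, this equals $\min(A,B)$. Otherwise the first $k$ intervals contribute $kN$, and the next contributes $N\{A/N\}\{B/N\}$. ∎

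### Proof to Theorem 2

Let $V_i\ge T_i$ be the total ascent of nodes $0,\dots,i$. Put
$$z_i=1-T_i/V_i,\qquad w_i(g)=1-\mathbb E\,z_i^{R(g/T_i)}.$$
Then $w_0=u_0$. Apply Lemma 2 with $q=T_{i-1}/V_{i-1}$ and $r=T_i/T_{i-1}$. In both of its cases $\tilde z=z_i$ and $\rho=\rho_i$. If $I_i$ denotes interpolation at the multiples of $T_i$, the lemma states that
$$w_i\le I_iw_{i-1}\le(1+\rho_i^2)\,w_i$$
at these multiples. All three functions are linear in between, so the inequalities hold everywhere.

The operator $I_i$ is linear and preserves order. Induction gives $w_n\le u_n\le\Pi w_n$. Evaluating at $g=T_n$ yields $V/\Pi\le L\le V$. The bound $L\ge\max_iT_i$ follows from (5).

It remains to show $L^2\le\sum_iT_i^2$. Delivered updates correspond one-to-one to fresh ticks of node $n$, with bounded delay. Their generation times therefore have intensity $1/L$. If $\alpha(t)\in[a,a+h)$, one of these times lies in $(t-a-h,t-a]$. Hence $\alpha(t)$ has a density bounded by $1/L$. Among such densities a uniform one minimizes the variance, so $L^2/12\le\operatorname{Var}\alpha=\sum_iT_i^2/12$. ∎

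### Proof to Corollary 2

The process $\tau_{i-1}$ has stationary increments and is independent of $(\Delta_i,\Delta_{i+1})$. The sequence of freshness indicators of node $i$ is therefore stationary and independent of $(\Delta_i,\Delta_{i+1})$. Define
$$D_i(k)=\max_{F\subseteq\{1,\dots,k\}}\big|\mathbb P[\text{all ticks }j\in F\text{ of node }i\text{ are stale}]-z_i^{|F|}\big|,$$
so that $D_0=0$.

Fix $i\ge1$ and $F$ with $|F|=\nu\ge1$. Put $r=T_i/T_{i-1}$, $\delta=|r-1|\le\rho_i$ and $z=z_{i-1}$. A tick of node $i$ is stale exactly when all ticks of node $i-1$ in the period ending at it are stale. Let $F'$ collect these ticks for all $j\in F$. It depends only on $(\Delta_{i-1},\Delta_i)$ and lies in a block of $k'$ consecutive ticks, where $k'$ has the law of $R(kr)$. The probability in question thus differs from $\mathbb E\,z^{|F'|}$ by at most $\mathbb E\,D_{i-1}(k')$.

Write $|F'|=\nu\pm M$, with the sign of $r-1$. Every period contains at least one tick if $r\ge1$, and at most one if $r<1$. Hence $0\le M\le|k'-k|$ and $\mathbb EM=\nu\delta$. Since $|k'-k|$ has the law of $R(k\delta)$, we get $\mathbb E\binom M2\le k^2\delta^2/2$.

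On the other hand, $z_i^\nu=\mathbb E\,z^{\nu\pm M'}$. Here $M'$ is a sum of $\nu$ independent variables of mean $\delta$, geometric on $\mathbb N_0$ if $r\ge1$ and Bernoulli if $r<1$. Thus $\mathbb EM'=\nu\delta$ and $\mathbb E\binom{M'}2\le k^2\delta^2$.

On the relevant range, $\psi(j)=z^{\nu\pm j}$ has second differences in $[0,1]$. Therefore
$$0\le\psi(j)-\psi(0)-j\big(\psi(1)-\psi(0)\big)\le\tbinom j2,$$
and $|\mathbb E\psi(M)-\mathbb E\psi(M')|\le k^2\delta^2$. We have shown
$$D_i(k)\le k^2\rho_i^2+\mathbb E\,D_{i-1}(R(kr)).$$

Iterating gives $D_n(k)\le\sum_i\rho_i^2\,\mathbb Ek_i^2$, where $k_n=k$ and $k_{i-1}=R(k_iT_i/T_{i-1})$ with independent roundings. As $i$ decreases, $k_iT_i$ is a martingale with mean at most $2k$. Its conditional variance per step is at most $2k_i|T_i-T_{i-1}|$. Since $T_i\ge1$ and $\sum_i|T_i-T_{i-1}|\le2V$, we obtain $\mathbb Ek_i^2\le4k^2+8kV$. This proves the bound.

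If $q\to q_*>0$, then $V$ is bounded, and the convergence follows by inclusion–exclusion. ∎

### Proof to Theorem 3

**Reduction.** Two steps of (1) send an interval of length $kA$ to one of length $A\,R(R(k\theta)/\theta)$. Since $\theta\ge1$, the integer $k$ changes by at most one. It moves up and down with the same probability
$$c_k=\beta(k\theta)/\theta\le\tfrac14.$$
Let $Z$ be this birth-and-death chain. It is a martingale, absorbed at $0$ at a time $\zeta\le\infty$, and $u_{2m}(kA)=\mathbb P_k[\zeta>m]$. Write $\Lambda_m=L/A$. Theorem 1 gives
$$1-e^{-k/\Lambda_m}\le\mathbb P_k[\zeta>m]\le k/\Lambda_m,\qquad\Lambda_{m+m'}\le\Lambda_m+\Lambda_{m'}.\tag{11}$$
Let $K=K_m$. Then $H(K-1)<m\le H(K)$, and in particular $c_1,\dots,c_{K-1}>0$.

**Lower bound in (7).** As $\Lambda_m\ge1$, we may assume $K\ge2$. The nonnegative function $k\mapsto\sum_{1\le j<K}\min(j,k)/c_j$ has drift $-1$ at $k=1,\dots,K-1$. The expected time to reach $\{0,K\}$ is therefore at most $H(K-1)<m$.

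Start at $k=\lfloor K/2\rfloor\ge K/3$. The chain reaches $0$ before $K$ with probability at least $1/2$. By Markov's inequality, $\mathbb P_k[\zeta\le4m]\ge1/4$. Now (11) gives $4\Lambda_m\ge\Lambda_{4m}\ge k/\ln4$, and so $\Lambda_m\ge K/18$.

**Upper bound in (7).** If $c_K=0$, then $\mathbb P_K[\zeta>m]=1$ and $\Lambda_m\le K$. Otherwise suppress the upward moves from $K$. This deletes the excursions above $K$, so the new absorption time $\zeta'$ is stochastically at most $\zeta$. The first-step equations give
$$\mathbb E_k\zeta'=\sum_{j=1}^K\frac{\min(j,k)}{c_j}\le H(K),$$
with equality for $k=K$. From $\zeta'^2\le2\sum_{t<\zeta'}(\zeta'-t)$ and the Markov property we get $\mathbb E_K\zeta'^2\le2H(K)^2$.

The Paley–Zygmund inequality yields $\mathbb P_K[\zeta>m/2]\ge1/8$. Hence $\Lambda_{\lfloor m/2\rfloor}\le8K$ by (11). Since $\Lambda_1=1/(1-c_1)\le4/3$, subadditivity gives $\Lambda_m\le16K+4/3\le18K$.

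**(a)** Let $d$ be the reduced denominator of $\theta$. Started at $1$, the martingale is eventually absorbed at $0$ or $d$, the latter with probability $1/d$. Thus $L\to dA$, the least common multiple.

**(b)** Every $H(K)$ is finite, so $K_m\to\infty$. Equidistribution of $k\theta$ and $\int_0^1dx/\beta(x)=\infty$ give $H(K)/K^2\to\infty$. Hence $K_m=o(\sqrt m)$, and (7) applies.

**(c)** We first derive the known asymptotics
$$\sum_{k=1}^K1/c_k\sim2\theta K\ln K.\tag{12}$$
Let $C(y)$ count the $k\in\{1,\dots,K\}$ with $\|k\theta\|\le y$. For badly approximable $\theta$ one has $C(y)=2yK+O(\ln K)$, uniformly in $y\le1/2$ [13, Ch. 2, Thm. 3.4]. Also, the points $0,\theta,\dots,K\theta$ are $c/K$-separated modulo $1$ for some $c>0$. So $C(y)=O(yK)$, and $C(y)=0$ for $y<c/K$.

Use the first estimate for $y\ge(\ln K)/K$ and the separation below that point. Then
$$\sum_{k=1}^K\frac1{\|k\theta\|}=2K+\int_0^{1/2}\frac{C(y)}{y^2}\,dy=2K\ln K+O(K\ln\ln K).$$
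Since $1/\beta(x)-1/\|x\|$ is bounded, (12) follows.

Put $\kappa=\sqrt{m/(\theta\ln m)}$, and let $\mu_m$ be the measure with mass $\kappa/(mc_k)$ at each point $k/\kappa$, $k\ge1$. By (12), $\mu_m((0,x])\to x$ for every $x>0$. Fix $\lambda>0$, and let $\Psi_m$ be the piecewise linear function with
$$\Psi_m(k/\kappa)=\mathbb E_k(1+\lambda/m)^{-\zeta}.$$
The first-step equation reads $\Psi_m''=\lambda\Psi_m\mu_m$. So $\Psi_m$ is convex with values in $[0,1]$, hence nonincreasing, and $\Psi_m(0)=1$. Its slopes are bounded in absolute value by $1+\lambda\mu_m((0,1])$.

By the Arzelà–Ascoli theorem, every subsequence has a locally uniform limit point $\Psi$. It is bounded and satisfies $\Psi''=\lambda\Psi$ and $\Psi(0)=1$. Therefore $\Psi_m(x)\to e^{-x\sqrt\lambda}$ locally uniformly.

This limit is the Laplace transform of the law with tail $t\mapsto\operatorname{erf}\big(x/(2\sqrt t)\big)$. The continuity theorem, applied to $\zeta/m$, gives $u_{2m}(\lfloor x\kappa\rfloor A)\to\operatorname{erf}(x/2)$. By (★), $L\sim\sqrt\pi A\kappa$, which is the claim. ∎

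### Derivation of a Lower Bound for Random Periods

Consider the basic model with periods (8). We show that for some $c>0$, depending only on the density,
$$\mathbb P\big[L\ge c\min(n\varepsilon,\sqrt n)\big]\to1\quad\text{as }n\to\infty,\text{ uniformly in }\varepsilon.\tag{13}$$
We have $T_i\in[\frac23,2]$ and
$$\rho_i\le4\varepsilon,\qquad(T_i-T_{i-1})^+=\varepsilon\,T_iT_{i-1}(\xi_{i-1}-\xi_i)^+.\tag{14}$$

Let $L_i$ belong to nodes $0,\dots,i$, and let $m=\lfloor n/2\rfloor$. By the law of large numbers, the event
$$\mathcal E=\Big\{\sum_{i=1}^m(\xi_{i-1}-\xi_i)^+\ge\gamma n/3\Big\}$$
has probability tending to one. Cut the first $m$ hops into at most $\lceil n\varepsilon^2\rceil$ blocks of at most $2\varepsilon^{-2}$ hops. Each block has $\Pi\le e^{32}$. On $\mathcal E$, some block has total ascent at least $4\gamma n\varepsilon/(27\lceil n\varepsilon^2\rceil)$. By (5) and (6), there is $c_1>0$ such that on $\mathcal E$
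$$L_i\ge c_1\min(n\varepsilon,1/\varepsilon)\quad\text{for all }i\ge m.\tag{15}$$
This proves (13) when $n\varepsilon^2\le1$.

Now let $n\varepsilon^2>1$. By (4), the integral $J_i=\int_0^\infty(1-u_i)$ lies in $[L_i/2,L_i]$. By concavity, for given periods there is a random variable $X_i$ with tail $L_iu_i'$. It satisfies
$$u_i(g)=\frac{\mathbb E\min(g,X_i)}{L_i},\qquad\mathbb EX_i=L_i,\qquad\mathbb EX_i^2=2L_iJ_i\le2L_i^2.$$
The Paley–Zygmund inequality gives $\mathbb P[X_i\ge L_i/2]\ge1/8$.

Interpolating $g\mapsto\min(g,x)$ at the multiples of $T$ removes a triangle of area $\frac12T^2\beta(x/T)$. Hence $J_{i+1}-J_i=Y_{i+1}/L_i$, where
$$Y_{i+1}=\tfrac12T_{i+1}^2\,\mathbb E_{X_i}\beta(X_i/T_{i+1})\in[0,\tfrac12].$$
Since $2J_i\ge L_i$, it follows that $J_{i+1}^2-J_i^2\ge Y_{i+1}$.

On $\mathcal E$ and for $i\ge m$, inequality (15) and Lemma 3 with $y=c_1/2$ give $\mathbb E[Y_{i+1}\mid\xi_0,\dots,\xi_i]\ge c_2>0$. The conditionally centered $Y_i$ are bounded martingale differences. By Chebyshev's inequality, $L^2\ge J_n^2\ge c_2n/3$ with probability tending to one. ∎

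### Proof to Theorem 4

**The inequalities.** The increment $\dot f_i(g)-\dot f_i(0)$ has the law of
$$T_i\big(\varphi(k)-\varphi(0)\big)=T_i(k+l_0-l_k),\qquad k=R(g/T_i),\tag{16}$$
where $k$ is independent of the trials. Apply Lemma 1(b) and then 1(a) at every node. This shows that $1-\dot u_n$ is admissible, so (4) and (★) follow as before.

Given $k$, the mean of (16) is $T_ik$. Jensen's inequality for the concave function $u_{i-1}$ gives $\dot u_i\le u_i$ by induction. Hence $\dot L\ge L$.

**Moments of one step.** We have $\operatorname{Var}l_0=\bar p/p^2$ and $\operatorname{Cov}(l_0,l_k)=\bar p^k\operatorname{Var}l_0$. For a period $T$, the variable (16) thus has mean $g$ and variance
$$\sigma_T^2(g)=T^2\Big[\beta(g/T)+\frac{2\bar p}{p^2}\big(1-\mathbb E\,\bar p^{R(g/T)}\big)\Big].$$
Its deviation from $g$ is a difference of two waiting times, so its third absolute central moment is uniformly bounded.

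Let $\bar\sigma^2(g)$ be the average of $\sigma_T^2(g)$ over $T$. Put $s=\mathbb E[T^2](\frac1{12}+\bar p/p^2)$, which lies between two positive constants. By Lemma 3,
$$\Omega(y):=\sup_\varepsilon\ \sup_{g\ge y/\varepsilon}|\bar\sigma^2(g)-2s|\to0\quad\text{as }y\to\infty.$$

**Replacement.** Fix $x,a>0$, and let $-1\le m<n$. Define
$$G_n=x\sqrt{sn},\qquad G_{i-1}=\dot f_i(G_i)-\dot f_i(0).$$
Write $\mathbb E_T$ for expectation given all periods. By (1), $\dot u_n(G_n)=\mathbb E_T\,\dot u_m(G_m)$.

Let $U(v,g)=\operatorname{erf}\big(g/(2\sqrt v)\big)$ and $v_i=asn+s(i-m)$. We claim that, uniformly in $m$,
$$\mathbb E_T\,U(v_m,G_m)-U(v_n,G_n)\to0\quad\text{in probability.}\tag{17}$$
We have $U_v=U_{gg}$. For $v\ge asn$ and $g\ge0$,
$$|U_{gg}|=O\big(\min(n^{-1},gn^{-3/2})\big),\qquad|U_{ggg}|=O(n^{-3/2}),\qquad|U_{vv}|=O(n^{-2}).$$
By telescoping and Taylor's formula, the difference in (17) equals
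$$\frac12\,\mathbb E_T\sum_{i=m+1}^nU_{gg}(v_{i-1},G_i)\big(\sigma_{T_i}^2(G_i)-2s\big)+O(n^{-1/2}).$$

Split the bracket into $\sigma_{T_i}^2-\bar\sigma^2$ and $\bar\sigma^2-2s$. The variable $G_i$ depends only on nodes $i+1,\dots,n$. Under the joint law of all variables, the first parts are therefore martingale differences in decreasing $i$, each of size $O(1/n)$. Their sum has second moment $O(1/n)$, and so does its conditional expectation $\mathbb E_T$.

For the second parts, distinguish $G_i\ge y/\varepsilon$ from $G_i<y/\varepsilon$. Their sum is
$$O(\Omega(y))+O\big(y/(\varepsilon\sqrt n)\big).$$
Letting $n\to\infty$ and then $y\to\infty$ proves (17).

**Passing to the limit.** Take $m=-1$ and use $\dot u_{-1}\ge U(asn,\cdot)$. By (17),
$$\dot u_n(G_n)\ge\operatorname{erf}\Big(\frac x{2\sqrt{1+a}}\Big)-o(1)\quad\text{in probability.}$$

Next fix $\eta\in(0,1)$ and take $m=\lceil\eta n\rceil$. Since $m\varepsilon^2\to\infty$, (13) gives $\dot L_m\ge L_m\ge g_0:=c\sqrt{\eta n}$ with probability tending to one. On that event, because $U$ is concave and increasing in $g\ge0$,
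$$\dot u_m(g)\le\min(1,g/g_0)\le\frac{U(asn,g)}{U(asn,g_0)}.$$
By (17),
$$\dot u_n(G_n)\le\frac{\operatorname{erf}\big(x/(2\sqrt{1-\eta+a})\big)}{\operatorname{erf}\big(c\sqrt\eta/(2\sqrt{as})\big)}+o(1)\quad\text{in probability.}$$

Let $a\to0$ and then $\eta\to0$. The two bounds give $\dot u_n(x\sqrt{sn})\to\operatorname{erf}(x/2)$ in probability. By (★), $\dot L\sim\sqrt{\pi sn}$ in probability. Finally, $\operatorname{Var}\dot\alpha\sim sn$ in probability by (2) and Chebyshev's inequality. ∎

### Proof to Corollary 3

By (6) and (14), $L\le\min(2+8n\varepsilon,\,2\sqrt{n+1})$. The matching lower bound follows from (13) and $L\ge2/3$.

If $n\varepsilon^2\to0$, then $\Pi\le e^{16n\varepsilon^2}\to1$, so $L\sim V$. Also $T_i=1+O(\varepsilon)$. Hence (14) and the law of large numbers give $V\sim1+\gamma n\varepsilon$.

If $n\varepsilon^2\to\infty$, Theorem 4 with $p=1$ gives the asymptotics of $L$. By (14), $V\ge\gamma n\varepsilon/3$ with probability tending to one, so $V/L\to\infty$. ∎
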